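# Duality from Efficiency: Train-validation symmetry for arbitrary learning algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Train on validation (ToV) scores a whole pool of candidate examples at once: it trains on target data and records how the loss of each candidate changes. The method is correct if influence is symmetric, that is, if training on $x$ helps $z$ as much as training on $z$ helps $x$. This symmetry is known for Bayesian predictors and for certain linearizations of gradient descent. It has not been clear what it depends on in general.

We show that it is forced by statistical efficiency. From any learning algorithm we construct a second one whose test log-loss is no larger on any data distribution. At sample size $n$, the improvement is at least $n$ times the mean-square violation of the symmetry, up to logarithmic factors. No convexity, differentiability or convergence is assumed, and influence refers to actual retraining. We deduce error bounds for ToV, both for single examples and for selected sets as large as the base set. In the worst case, the bound for single examples is optimal among black-box methods. In regular parametric models the relation is asymptotically exact: the correlation between the two directions of influence equals the Fisher efficiency of the learner, and our construction attains the Cramér–Rao bound without being told the model.

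## 1 Introduction

To select training data for a target task, one would like to know how much each candidate example would reduce the test loss. Measuring this directly takes a retraining per candidate. Jain, Montanari and Sasoglu (2025) exchange the roles of the two datasets. They train on a validation set from the target and evaluate on the candidates. They call the underlying symmetry *train-validation duality*, and prove it for linearized scores of batch gradient descent in the limit of long training. Their proofs require a linear model or convergence to a strict local minimum. Ko et al. (2024) observed the same symmetry in retraining experiments and left a general theory open, in particular for groups of examples.

A general theory cannot say that duality always holds, since it fails for simple estimators (Section 2.2). This paper shows that a learner can violate it only by wasting data. We treat the learner as a black box, so the results apply equally to SGD, Adam and in-context learning.

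We use the following setting. Examples belong to a finite set $\mathcal Z$, such as the token strings of bounded length. A dataset $S$ is a finite multiset, $S(x)$ is the multiplicity of $x$, and $S+x$ has one more copy of $x$. A *learner* maps $S$ to a distribution $q(\cdot\mid S)$ on $\mathcal Z$. It may use a random seed, which is included in all expectations. We assume $q\ge q_{\min}$ for some $q_{\min}>0$. None of our explicit constants depends on $q_{\min}$ or $|\mathcal Z|$.

Write $S\sim\mathrm{Poi}(\mu)$ if the counts $S(x)$ are independent Poisson variables with means $\mu(x)$. If $Q$ is the distribution of the training pool, then $S\sim\mathrm{Poi}(nQ)$ is a random base set of expected size $n$. The *influence* of $x$ on $z$ is

$$
I(x,z):=\mathbb E\big[\log q(z\mid S+x)-\log q(z\mid S)\big].
\tag{1}
$$

For a target distribution $P$, the *ideal score* is $\tau(x):=\sum_z P(z)I(x,z)$, the expected decrease in test loss from adding $x$. ToV measures $I^{\mathsf T}(x,z):=I(z,x)$ in place of $I(x,z)$. Our goal is therefore to bound $I-I^{\mathsf T}$. Unless indicated otherwise, norms and inner products are those of $L^2(Q)$ or $L^2(Q\otimes Q)$.

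### 1.1 Self-training: motivation and algorithm

For a deterministic learner, exact duality at a dataset $S$ can be written as

$$
q(x\mid S)\,q(z\mid S+x)=q(z\mid S)\,q(x\mid S+z).
\tag{2}
$$

Suppose the learner is repeatedly retrained on its own samples. Then Eq. (2) says that the two routes from $S$ to $S+x+z$ are equally likely. Duality is thus reversibility of the self-training dynamics.

Averaging over the two routes improves the log-loss by about the square of the violation. This is too little to be informative, because a single influence is itself very small. We need a gain that is $n$ times larger, and so we must correct all pairs at once. Algorithm 1 does this by running self-training in equilibrium and predicting backward in time.

The algorithm takes a distribution $\nu$ for the expected sample size, with compact support in $(0,\infty)$. Except in Section 3.2, $\nu$ is the point mass at $n$. Let

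$$
v_k:=\int \frac{e^{-t}t^k}{k!}\,\nu(dt)\quad(k\ge0),\qquad v_{-1}:=0 .
$$

---

**Algorithm 1: Reversed self-training**

**Input:** learner $q$, size distribution $\nu$. **Output:** learner $\tilde q$.

1. Define a Markov chain on datasets. From a dataset $S$ of size $k$:
   - with probability $v_k/(v_k+v_{k-1})$, train on $S$, draw $z\sim q(\cdot\mid S)$ and add it;
   - otherwise, delete a uniformly random element of $S$.
2. Let the chain be stationary.
3. Let $\tilde q(z\mid S)$ be the probability that the deleted element was $z$, given that the chain has just reached $S$ by a deletion.

---

The construction involves no real data and no statistical model. Its role is to provide a benchmark, and ToV itself never computes it.

### 1.2 Related work

Influence functions (Koh and Liang, 2017) and gradient inner products (Pruthi et al., 2020) are symmetric by their form, as Ko et al. (2024) point out. They need not agree with retraining. Eq. (1) is a retraining quantity, of the kind used by Feldman and Zhang (2020) and Ilyas et al. (2022). Metagradients (Ilyas and Engstrom, 2025) need no symmetry, but require differentiating through training.

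Bayesian predictors satisfy Eq. (2), a fact used for selection by Mindermann et al. (2022) and Brandfonbrener et al. (2024). Conversely, Eq. (2) characterizes exchangeability (Fortini et al., 2000). A qualitative link between exact duality and optimality is therefore implicit in complete class theory (Wald, 1950). Averaging a predictor over a symmetry group is a standard way to lower log-loss; see Chlon and Chlon (2026) for a recent use.

The closest precedents for our construction come from decision theory. Cohen (1966) showed that asymmetric linear estimators of a Gaussian mean are inadmissible. Brown (1971, 1988) related admissibility in that model to gradient fields and diffusions. Johnstone (1986) and Eaton (1992) studied admissibility through reversible chains built from priors. Stationary laws of incompatible conditionals appear in dependency networks (Heckerman et al., 2000). Splitting a chain into reversible and irreversible parts is standard in statistical physics (Kaiser et al., 2018).

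Our contribution is a finite-sample inequality between duality and log-loss that holds for every learner and every data distribution, together with its consequences for ToV.

## 2 Duality for arbitrary learners

### 2.1 The price of asymmetry

Let $\mathbb E_Q$ denote expectation over $t\sim\nu$, $S\sim\mathrm{Poi}(tQ)$ and an independent $z\sim Q$. The excess log-loss of $q$ and the gain of Algorithm 1 are

$$
\mathcal E(q;Q):=\mathbb E_Q\log\frac{Q(z)}{q(z\mid S)},\qquad
\Delta(Q):=\mathcal E(q;Q)-\mathcal E(\tilde q;Q).
$$

We abbreviate these as $\mathcal E$ and $\Delta$. Clearly $\Delta\le\mathcal E$. Let $B\ge0$ be such that $q(z\mid S)\ge e^{-B}Q(z)$ always holds, and define $\omega(Q)\ge0$ by

$$
\omega(Q)^2:=\Delta\cdot\Big(11+2B+2\log\frac{\mathcal E}{\Delta}\Big),
\tag{3}
$$

with $\omega(Q)=0$ if $\Delta=0$.

**Theorem 1.** *Let $q$ be any learner and $\tilde q$ the output of Algorithm 1.*

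*(a) For every distribution $Q$, we have $\Delta(Q)\ge0$. If $q$ is deterministic and $Q$ has full support, then $\Delta(Q)=0$ if and only if Eq. (2) holds for all $S,x,z$.*

*(b) If $\nu$ is the point mass at $n$, then for every $Q$,*

$$
n\,\|I-I^{\mathsf T}\|^2\le 4\,\omega(Q)^2 .
\tag{4}
$$

The proof also gives $n\|I\|^2\le(2+B)\mathcal E$. So the whole influence kernel is controlled by the excess loss. Its antisymmetric part is controlled by a portion of that loss which can be removed without harming any other distribution.

The theorem has two readings. If a training pipeline cannot be improved much in this uniform sense, its influences are nearly symmetric. Conversely, a violation of duality proves that a uniformly better learner exists, and bounds the improvement from below.

**Corollary 1.** *Let $\pi$ be a prior on $Q$, with a common value of $B$ on its support. Suppose that $\int\mathcal E\,d\pi$ is at most $1+\eta$ times its infimum over all learners, where $0<\eta\le1$. Then*

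$$
\int n\|I-I^{\mathsf T}\|^2\,d\pi\le4\eta\Big(11+2B+2\log\frac1\eta\Big)\int\mathcal E\,d\pi .
$$

Indeed, the assumption gives $\int\Delta\,d\pi\le\eta\int\mathcal E\,d\pi$. The right side of Eq. (3) is jointly concave in $(\Delta,\mathcal E)$ and increasing in $\Delta\in[0,\mathcal E]$, so Jensen's inequality applies.

**Supervised learning.** For prompt–response pairs $z=(u,y)$, fix a prompt distribution $\rho$ and set $q(z\mid S)=\rho(u)q(y\mid u,S)$. The factor $\rho(u)$ cancels in $I$. If $Q$ has prompt marginal $\rho$, it also cancels in $\mathcal E$ and $B$. By the chain rule for relative entropy, $\tilde q(y\mid u,S)$ then improves the conditional log-loss by at least $\Delta(Q)$.

### 2.2 Regular models: correlation equals efficiency

In the classical setting we can compute both sides of Eq. (4). Let $\{p_\theta:\theta\in\Theta\}$ be a family of positive distributions, twice continuously differentiable on an open set $\Theta\subset\mathbb R^d$. Assume that the score $s_\theta=\nabla\log p_\theta$ has nonsingular covariance $J_\theta$.

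Consider a plug-in learner $q(\cdot\mid S)=p_{T(S/|S|)}$, defined arbitrarily at $S=\emptyset$. Assume that $T$ is twice continuously differentiable near the model and that $T(p_\theta)=\theta$. Its influence function $\varphi_\theta(x)=DT(p_\theta)[\delta_x-p_\theta]$ has the standard decomposition (van der Vaart, 2000)

$$
\varphi_\theta=J_\theta^{-1}s_\theta+\zeta_\theta,\qquad
\mathbb E\zeta_\theta=0,\qquad \mathbb E\,\zeta_\theta s_\theta^{\mathsf T}=0 ,
\tag{5}
$$

obtained by differentiating $T(p_\theta)=\theta$. Let $w_\theta:=\mathbb E\,\zeta_\theta^{\mathsf T}J_\theta\zeta_\theta$. This vanishes exactly when $T$ is efficient at $\theta$.

**Theorem 2.** *Take $Q=p_\theta$ and let $n\to\infty$.*

*(a) Uniformly on compact subsets of $\Theta$,*

$$
n\,\mathcal E(q;p_\theta)\to\frac{d+w_\theta}{2},\qquad
n^2\|I-I^{\mathsf T}\|^2\to2w_\theta,\qquad
\frac{\langle I,I^{\mathsf T}\rangle}{\|I\|^2}\to\frac{d}{d+w_\theta}.
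$$

*(b) For every continuously differentiable density $\pi$ with compact support in $\Theta$,*

$$
n\int\mathcal E(\tilde q;p_\theta)\,\pi(\theta)\,d\theta\to\frac d2,\qquad
n\int\Big[\Delta(p_\theta)-\frac n4\|I-I^{\mathsf T}\|^2\Big]\pi(\theta)\,d\theta\to0 .
$$

The ratio $d/(d+w_\theta)$ is the Fisher efficiency of the learner under log-loss. For example, a correlation of $0.9$ between the two directions of influence means that an efficient learner would reach the same loss with $90\%$ of the data. Part (b) says that the violation of duality accounts for all of the first-order inefficiency, and that Algorithm 1 removes all of it.

### 2.3 Other losses

For a general loss, a violation of duality can be exploited by ordering the data. Let $\ell(S,z)\in[0,1]$ be the expected loss at $z$ after training on $S$. Set $I_n(x,z)=\mathbb E[\ell(S,z)-\ell(S+x,z)]$ with $S\sim\mathrm{Poi}(nQ)$.

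The cumulative loss of an ordering $z_1,z_2,\dots$ is $\sum_j\ell(z_1+\dots+z_{j-1},z_j)$. For a $\mathrm{Poi}(NQ)$ sample, let $\mathcal C(N)$ be the expected difference between the cumulative loss of a random ordering and that of the best ordering.

**Proposition 1.** *There is a universal constant $C$ such that, for every learner, every $Q$ and every $N\ge6$,*

$$
\frac2N\int_{N/2}^N\|I_n-I_n^{\mathsf T}\|_{L^1(Q\otimes Q)}\,dn
\le C\sqrt{\frac{\log N}{N}}\cdot\frac{\mathcal C(N)+1}{N}.
$$

The $N^{3/2}$ scaling is the same as in Spencer's (1971) theorem on ranking tournaments. Here the pairwise terms may depend arbitrarily on all the preceding data.

## 3 Consequences for data selection

We return to log-loss. Both results below concern the original learner $q$.

### 3.1 Scores of individual examples

Suppose that $\kappa^2:=\sum_zP(z)^2/Q(z)$ is finite. For instance, $\kappa^2\le1/\alpha$ if a fraction $\alpha$ of the pool comes from the target. For $j=1,\dots,K$, independently draw a base set $S_j\sim\mathrm{Poi}(nQ)$ and a validation set $V_j\sim\mathrm{Poi}(\lambda P)$. The ToV score is

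$$
\Upsilon(x):=\frac1{K\lambda}\sum_{j=1}^K\big[\log q(x\mid S_j+V_j)-\log q(x\mid S_j)\big].
$$

As in Method B of Jain et al. (2025), it compares runs with and without validation data. Let

$$
X(S,z):=\log q(z\mid S)-\mathbb E[\log q(z\mid S)\mid z],\qquad
\sigma:=(\mathbb E_QX^4)^{1/4}.
$$

Thus $\sigma$ measures how much the loss of an example varies from run to run.

**Theorem 3.** *(a) Set $\lambda=K^{-1/4}\sqrt n/\kappa$. For every learner, $\|\tau\|\le\kappa\sigma/\sqrt n$ and*

$$
\big(\mathbb E\|\Upsilon-\tau\|^2\big)^{1/2}
\le\frac{\kappa}{\sqrt n}\Big(2\,\omega(Q)+\frac{4\sigma}{K^{1/4}}\Big).
\tag{6}
$$

*(b) There is a universal $c>0$ with the following property. For $n\ge1$, an integer $N\ge1$ and $0<\gamma\le1/2$, there are $P,Q$ on $4N$ examples with $\kappa^2=2$, and a family of learners with $\omega(Q)\le4\gamma$. Consider any randomized method that trains at most $N/10$ times, on adaptively chosen datasets, and observes the resulting predictive distributions. For some learner in the family, its output $\hat\tau$ satisfies*

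$$
\big(\mathbb E\|\hat\tau-\tau\|^2\big)^{1/2}\ge c\gamma/\sqrt n .
$$

The second term in Eq. (6) decreases with the number of runs, at a rate that does not depend on the size of the pool or the model. By part (b), the first term is unavoidable in the worst case for any black-box method whose number of runs is sublinear in the pool size.

### 3.2 Large selected sets

The Score+Random rule of Jain et al. (2025) combines random and selected examples in equal numbers. A perturbation of this size is far outside the range of a linearization. We show that ToV scores, accumulated as the set grows, still measure the change in test loss.

Let $\nu$ be log-uniform on $[n,6n]$. We smooth the learning curve over a factor of two in sample size by defining

$$
L_z(\mu):=\mathbb E\big[-\log q(z\mid S)\big],\qquad
S\sim\mathrm{Poi}(\xi\mu),\quad \xi\text{ log-uniform on }[1,2].
$$

A selection is a measurable family of distributions $(W_t)_{t\in[0,1]}$ with $W_t\le Q/\alpha$. At stage $t$ the training set has mean $\mu_t:=nQ+n\int_0^tW_s\,ds$. For a validation weight $0<\varepsilon\le1$, let

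$$
\Upsilon_t(x):=\frac{L_x(\mu_t)-L_x(\mu_t+\varepsilon nP)}{\varepsilon},\qquad
R(t):=\frac1\varepsilon\int_0^\varepsilon\sum_zP(z)L_z(\mu_t+unP)\,du .
$$

Here $\Upsilon_t$ is the expected ToV score at stage $t$. The quantity $R(t)$ is the test loss after training on the current set plus a uniformly random portion of the validation data.

**Theorem 4.** *Let $\omega_*$ be the supremum of $\omega$ over the normalizations of $\mu_t+unP$, for $t\in[0,1]$ and $u\in[0,\varepsilon]$. For every learner, target and selection,*

$$
\Big|\,R(0)-R(1)-\int_0^1\sum_xW_t(x)\Upsilon_t(x)\,dt\,\Big|
\le\frac{18\,\omega_*}{\varepsilon\sqrt\alpha}.
$$

This is a group-to-group duality of the kind asked for by Ko et al. (2024). It does not assume that the pool covers the target. Both quantities being compared can be of order one, so for fixed $\varepsilon$ and $\alpha$ the bound is informative as soon as $\omega_*$ is a small constant. At each stage, the integrand is maximized by the highest-scoring fraction $\alpha$ of the pool.

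## A Proof of Theorem 1

Throughout the appendices, $D_xF(S):=F(S+x)-F(S)$ and $\psi(u):=e^u-1-u\ge0$. For $S\sim\mathrm{Poi}(\mu)$ and $F$ of polynomial growth, direct calculation gives

$$
\mathbb E[(S(x)-\mu(x))F(S)]=\mu(x)\,\mathbb ED_xF,\qquad
\frac{\partial\,\mathbb EF}{\partial\mu(x)}=\mathbb ED_xF .
\tag{7}
$$

The standardized counts are orthonormal, so Bessel's inequality yields

$$
\sum_x\mu(x)\,(\mathbb ED_xF)^2\le\operatorname{Var}F .
\tag{8}
$$

By Jensen's inequality, this also holds if $F$ depends on a seed. We will further use, for $M\ge0$,

$$
u^2\le(2+M)\,\psi(u)\qquad\text{for }u\ge-M .
\tag{9}
$$

For $u\ge0$ this follows from $\psi(u)\ge u^2/2$. For $u=-y<0$ it follows from $e^{-y}\ge(2-y)/(2+y)$, which is equivalent to $\psi(-y)\ge y^2/(2+y)$.

### A.1 The stationary law

The chain is irreducible because $q>0$. Its size is a birth-death chain with stationary distribution $(v_k+v_{k-1})/2$. Hence the empty dataset is positive recurrent, and there is a unique stationary law, which is positive everywhere.

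Let $o(S)$ be the number of distinct orderings of $S$. Write the stationary probability of a dataset $S$ of size $k$ as

$$
\tfrac12(v_k+v_{k-1})\,o(S)\,m(S).
$$

For each $k$, the function $m$ is then an exchangeable probability on sequences of length $k$. Let $\bar q$ be the average of $q$ over the seed. The stationary flows into $S$ are

$$
\text{from }S+z:\quad\tfrac12v_k\,o(S)\,m(S+z),
$$

$$
\text{from }S-x:\quad\tfrac12v_{k-1}\,o(S)\,\frac{S(x)}k\,m(S-x)\,\bar q(x\mid S-x).
$$

Define

$$
\Phi:=\log m,\qquad
Z(S):=\sum_ze^{D_z\Phi(S)},\qquad
f(S,z):=\log q(z\mid S)-D_z\Phi(S).
\tag{10}
$$

The first flow shows that $\tilde q(z\mid S)=e^{D_z\Phi(S)}/Z(S)$. Dividing the balance equation at $S$ by $o(S)m(S)/2$ gives

$$
v_k+v_{k-1}=v_kZ(S)+v_{k-1}\sum_{x:\,S(x)>0}\frac{S(x)}k\,\mathbb E_{\rm seed}\,e^{f(S-x,x)} .
\tag{11}
$$

The ratios $v_k/v_{k-1}$, $k\ge1$, are bounded because $\nu$ has compact support. The balance equation therefore gives $m(S)\ge c\min_xm(S-x)$ for some $c>0$. Hence $|\Phi(S)|\le C|S|$, which justifies the expectations below.

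### A.2 The gain

Average Eq. (11) over a dataset of $k$ independent draws from $Q$. Removing a uniformly random element leaves $k-1$ independent draws and an independent test point. Summing over $k$, we obtain

$$
2=\mathbb E_QZ+\mathbb E_Qe^f .
\tag{12}
$$

This holds for every $Q$, although the chain was defined without reference to $Q$. Since $\log\tilde q-\log q=-f-\log Z$, Eq. (12) implies

$$
\Delta(Q)=\mathbb E_Q\psi(f)+\mathbb E_Q\psi(\log Z)\ge0 .
\tag{13}
$$

If $Q$ has full support and $\Delta(Q)=0$, then $f\equiv0$. Thus $\log q(z\mid S)=D_z\Phi(S)$, which gives Eq. (2).

Conversely, suppose Eq. (2) holds. Then $\prod_jq(z_j\mid z_1+\dots+z_{j-1})$ is invariant under adjacent transpositions. Taking this product as $m$ satisfies Eq. (11) with $Z\equiv1$ and $f\equiv0$. By uniqueness of the stationary law, $\tilde q=q$. This proves part (a).

### A.3 The second moment of $f$

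We claim that, for every $\nu$ and $Q$,

$$
\mathbb E_Qf^2\le\omega(Q)^2\le(11+2B)\,\mathcal E .
\tag{14}
$$

The second inequality holds because Eq. (3) is increasing in $\Delta\in[0,\mathcal E]$. For the first, we may assume $\Delta>0$ by Eq. (13).

On the support of $Q$, let

$$
a:=\log\frac{q(z\mid S)}{Q(z)}\ge-B,\qquad g:=D_z\Phi(S)-\log Q(z)=a-f .
$$

We have $\mathbb E_Qa=-\mathcal E$ and $\mathbb E_Qe^g\le\mathbb E_QZ$. By Eq. (12),

$$
\mathbb E_Q\psi(g)\le1-\mathbb E_Qe^f+\mathbb E_Qf+\mathcal E
=\mathcal E-\mathbb E_Q\psi(f)\le\mathcal E .
$$

Set $t=B+2+2\log(\mathcal E/\Delta)$. By Eqs. (9) and (13), the event $\{f\ge-B-t\}$ contributes at most $(2+B+t)\Delta$ to $\mathbb E_Qf^2$.

On the complementary event, $g>t\ge2$. Hence $|f|\le g+B\le2g$ and $\psi(g)\ge e^g/2$. Using $g^2e^{-g/2}\le16/e^2$, we get

$$
f^2\le8g^2e^{-g}\psi(g)\le\frac{128}{e^2}e^{-t/2}\psi(g)\le\frac{7\Delta}{\mathcal E}\,\psi(g).
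$$

This event therefore contributes at most $7\Delta$. Adding the two contributions proves Eq. (14).

### A.4 Conclusion

By Eq. (10),

$$
I(x,z)=\mathbb ED_xD_z\Phi+F(x,z),\qquad F(x,z):=\mathbb ED_xf(\cdot,z).
$$

The first term is symmetric in $x$ and $z$, so $\|I-I^{\mathsf T}\|\le2\|F\|$. Applying Eq. (8) for each $z$ and averaging over $z\sim Q$ gives $n\|F\|^2\le\mathbb E_Qf^2$. Part (b) now follows from Eq. (14).

The same argument applied to $a$ gives $n\|I\|^2\le\mathbb E_Qa^2\le(2+B)\mathbb E_Q\psi(a)\le(2+B)\mathcal E$. ∎

## B Proof of Theorem 2

We drop the subscript $\theta$ where convenient. All estimates are uniform on compact subsets of $\Theta$, and sums over $x\in S$ count multiplicities.

### B.1 Part (a)

Except with exponentially small probability, $|S|\ge n/2$ and $S/|S|$ lies in a fixed neighborhood of $p_\theta$ on which $T$ is smooth. On the exceptional event, $\log q$ is bounded. A Taylor expansion therefore gives

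$$
a(S,z)=\frac1n\,s(z)^{\mathsf T}\sum_{x\in S}\varphi(x)+r_n(S,z),\qquad
(\mathbb E r_n^4)^{1/4}=O(1/n).
$$

Since $p_\theta$ has full support,

$$
\mathcal E=\mathbb E\psi(a)=\tfrac12\mathbb Ea^2+O(n^{-3/2})
=\frac{\mathbb E\,\varphi^{\mathsf T}J\varphi}{2n}+O(n^{-3/2}).
$$

By Eq. (5), $\mathbb E\,\varphi^{\mathsf T}J\varphi=d+w$. By Eq. (7),

$$
nI(x,z)=s(z)^{\mathsf T}\varphi(x)+O(n^{-1/2}).
\tag{15}
$$

Hence $n^2\|I\|^2\to d+w$ and

$$
n^2\langle I,I^{\mathsf T}\rangle\to\operatorname{tr}\big[(\mathbb E\,\varphi s^{\mathsf T})^2\big]=d .
$$

These limits imply part (a).

### B.2 Part (b)

Let $\overline{\mathbb E}$ include the average over $\theta\sim\pi$, and let $\bar w=\int w_\theta\,\pi(\theta)\,d\theta$. We use the following observation twice.

**Lemma 1.** *Let $\chi\ge0$ satisfy $\chi(u)/u^2\to1/2$ as $u\to0$. Suppose that $\overline{\mathbb E}Y_n^2=O(1/n)$, $\overline{\mathbb E}H_n^2=nA$, $\overline{\mathbb E}H_n^4=O(n^2)$ and $\overline{\mathbb E}Y_nH_n\to A$. Then $\liminf_n n\,\overline{\mathbb E}\chi(Y_n)\ge A/2$.*

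*Proof.* We may assume $A>0$. For fixed $\eta>0$, the event $\{|Y_n|>\eta\}$ has probability $O(1/n)$. By Hölder's inequality with exponents $2,4,4$, it contributes $O(n^{-1/4})$ to $\overline{\mathbb E}Y_nH_n$. Cauchy–Schwarz on the complement gives

$$
\liminf_n n\,\overline{\mathbb E}\big[Y_n^2\,\mathbf 1\{|Y_n|\le\eta\}\big]\ge A .
$$

Now let $\eta\to0$. ∎

**Lower bound on the gain.** The kernel

$$
h(x,z):=s(z)^{\mathsf T}\zeta(x)-s(x)^{\mathsf T}\zeta(z)
$$

is antisymmetric and has mean zero in each variable. Write $\sum_{x\in S}h(x,z)=H-H'$, where

$$
H:=s(z)^{\mathsf T}\sum_{x\in S}\zeta(x),\qquad
H':=\zeta(z)^{\mathsf T}\sum_{x\in S}s(x).
$$

Since $I-F$ is symmetric, it is orthogonal to $h$. Eqs. (7), (15) and (5) then give

$$
\mathbb E[f\,(H-H')]=n\langle F,h\rangle=n\langle I,h\rangle\to w .
$$

We remove $H'$ by integrating by parts in $\theta$, as in the van Trees inequality (Gill and Levit, 1995). Let $\mathsf P_\theta(S)$ be the probability of $S$ under $\mathrm{Poi}(np_\theta)$. Then $\nabla\mathsf P_\theta(S)=\mathsf P_\theta(S)\sum_{x\in S}s_\theta(x)$. The function $f$ does not depend on $\theta$, so

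$$
\overline{\mathbb E}[fH']
=-\int\sum_{S,z}\mathsf P_\theta(S)\,f(S,z)\,
\operatorname{div}_\theta\!\big(\pi(\theta)p_\theta(z)\zeta_\theta(z)\big)\,d\theta .
$$

On the support of $\pi$, the divergence is bounded and $p_\theta$ is bounded below. Moreover, $\mathbb Ef^2=O(1/n)$ by Eq. (14) and part (a). Hence $\overline{\mathbb E}[fH']=O(n^{-1/2})$, and $\overline{\mathbb E}[fH]\to\bar w$.

We also have $\overline{\mathbb E}H^2=n\bar w$ and $\overline{\mathbb E}H^4=O(n^2)$. Lemma 1 with $\chi=\psi$, together with Eq. (13), yields

$$
\liminf_n\ n\int\Delta(p_\theta)\,\pi(\theta)\,d\theta\ge\bar w/2 .
\tag{16}
$$

**Lower bound on the remaining loss.** Let $Y=\tilde q(z\mid S)/p_\theta(z)-1$ and $\chi(u)=u-\log(1+u)$. Then $\mathcal E(\tilde q;p_\theta)=\mathbb E\chi(Y)$, and this is $O(1/n)$ by Theorem 1(a). Since $Y$ is bounded, $\mathbb EY^2=O(1/n)$.

Take $H''=s(z)^{\mathsf T}J^{-1}\sum_{x\in S}s(x)$. It has mean zero, second moment $nd$ and fourth moment $O(n^2)$. Integrating by parts,

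$$
\overline{\mathbb E}[YH'']
=-\int\sum_z\mathbb E[\tilde q(z\mid S)]\,
\operatorname{div}_\theta\!\big(\pi(\theta)J_\theta^{-1}s_\theta(z)\big)\,d\theta .
$$

Replacing $\mathbb E[\tilde q(z\mid S)]$ by $p_\theta(z)$ changes the right side by $O(n^{-1/2})$. A second integration by parts shows that the resulting integral equals $d$. By Lemma 1,

$$
\liminf_n\ n\int\mathcal E(\tilde q;p_\theta)\,\pi(\theta)\,d\theta\ge d/2 .
\tag{17}
$$

By part (a), the sum of the sequences in Eqs. (16) and (17) converges to $(d+\bar w)/2$. Each must therefore converge to its lower bound. Together with $n^2\|I-I^{\mathsf T}\|^2\to2w_\theta$, this proves part (b). ∎

## C Proof of Proposition 1

In this proof, let $\Phi(S)$ be the smallest cumulative loss of an ordering of $S$, and let $f(S,z):=\ell(S,z)-D_z\Phi(S)$. One way to order $S+z$ is to order $S$ optimally and place $z$ last. Hence $f\ge0$. Also $f(S,z)\le|S|+1$.

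Let $\epsilon_n=\mathbb Ef(S,z)$ for $S\sim\mathrm{Poi}(nQ)$ and $z\sim Q$. Realize the sample as the arrivals of a unit-rate Poisson process on $[0,N]$, with marks drawn from $Q$. The arrival order is uniformly random and has expected cumulative loss $\int_0^N\mathbb E\ell(S,z)\,dn$. By Eq. (7), the best ordering has expected cumulative loss $\int_0^N\mathbb ED_z\Phi(S)\,dn$. Therefore

$$
\mathcal C(N)=\int_0^N\epsilon_n\,dn .
$$

Fix $z$ and $n\ge3$. Let $u(x)$ be the sign of $\mathbb ED_xf(\cdot,z)$, and put $Y=\sum_xu(x)(S(x)-nQ(x))$. By Eq. (7), for any $t\ge0$,

$$
n\sum_xQ(x)\,|\mathbb ED_xf(\cdot,z)|=\mathbb E[f(S,z)Y]
\le t\,\mathbb Ef(S,z)+\mathbb E\big[(|S|+1)(Y-t)_+\big].
$$

For $0\le\beta\le1$ we have $\log\mathbb Ee^{\beta Y}\le n\beta^2$. Take $\beta=\sqrt{(\log n)/n}$ and $t=5\sqrt{n\log n}$. Then

$$
\mathbb E(Y-t)_+^2\le\beta^{-2}\,\mathbb Ee^{\beta(Y-t)}\le n^{-3}.
$$

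By Cauchy–Schwarz, $\mathbb E[(|S|+1)(Y-t)_+]\le2n^{-1/2}$.

As in Section A.4, $I_n(x,z)$ differs from a symmetric kernel by $-\mathbb ED_xf(\cdot,z)$. Averaging over $z\sim Q$ gives

$$
\|I_n-I_n^{\mathsf T}\|_{L^1(Q\otimes Q)}\le10\,\epsilon_n\sqrt{\frac{\log n}n}+4n^{-3/2}.
$$

Integrating over $n\in[N/2,N]$ and using $\epsilon_n\ge0$ completes the proof. ∎

## D Proof of Theorem 3

### D.1 Upper bound

By Cauchy–Schwarz, every kernel $A$ satisfies $\|\sum_zP(z)A(\cdot,z)\|\le\kappa\|A\|$. Together with Eq. (8), this gives $\|\tau\|\le\kappa\sigma/\sqrt n$. Let $\tau'(x):=\sum_zP(z)I(z,x)$. Theorem 1 gives

$$
\|\tau-\tau'\|\le2\kappa\,\omega(Q)/\sqrt n .
\tag{18}
$$

Put $t=K^{-1/4}=\lambda\kappa/\sqrt n$ and $r(z)=\lambda P(z)/(nQ(z))$ on the support of $Q$. The likelihood ratio of $\mathrm{Poi}(nQ+\lambda P)$ with respect to $\mathrm{Poi}(nQ)$, and its linear part, are

$$
\Lambda=e^{-\lambda}\prod_z(1+r(z))^{S(z)},\qquad
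\Lambda_1=\sum_zr(z)\big(S(z)-nQ(z)\big).
$$

We have $\mathbb E\Lambda^2=e^{t^2}$ and $\mathbb E\Lambda\Lambda_1=\mathbb E\Lambda_1^2=t^2$. Since $t\le1$,

$$
\mathbb E(\Lambda-1-\Lambda_1)^2=e^{t^2}-1-t^2\le t^4 .
$$

By definition, $\lambda\,\mathbb E\Upsilon(x)=\mathbb E[X(S,x)(\Lambda-1)]$. By Eq. (7), $\lambda\tau'(x)=\mathbb E[X(S,x)\Lambda_1]$. Cauchy–Schwarz now gives

$$
\|\mathbb E\Upsilon-\tau'\|\le\frac{\sigma t^2}{\lambda}=\frac{\kappa\sigma}{\sqrt n\,K^{1/4}} .
\tag{19}
$$

Finally, $\mathbb E_Q[X^2\Lambda]\le\sigma^2e^{1/2}$. Each summand of $\Upsilon$ therefore has root-mean-square norm at most $(1+e^{1/4})\sigma\le3\sigma$. By independence,

$$
\big(\mathbb E\|\Upsilon-\mathbb E\Upsilon\|^2\big)^{1/2}
\le\frac{3\sigma}{\lambda\sqrt K}=\frac{3\kappa\sigma}{\sqrt n\,K^{1/4}} .
\tag{20}
$$

Adding Eqs. (18)–(20) proves Eq. (6).

### D.2 Lower bound

Let $Q$ be uniform on triples $(y,i,u)\in\{\pm1\}\times[N]\times\{\pm1\}$, and let $P$ be $Q$ conditioned on $y=1$. Then $\kappa^2=2$. For $b\in\{\pm1\}^N$, define

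$$
Y_b(S):=\sum_{(y,i,u)\in S}b_iu,\qquad
q_b\big((y,i,u)\mid S\big):=\frac{1+\gamma y\operatorname{sign}Y_b(S)}{4N},
$$

with $\operatorname{sign}0=0$. This learner has $\mathcal E\le-\frac12\log(1-\gamma^2)\le\gamma^2$, and we may take $B=\log2$. Eq. (14) gives $\omega(Q)\le4\gamma$.

The variable $Y_b(S)$ is a difference of two independent Poisson variables with mean $n/2$. Its characteristic function is nonnegative, so $0$ is a mode. Chebyshev's inequality then gives $\mathbb P(Y_b=0)\ge c_1/\sqrt n$ for a universal $c_1>0$.

Up to an additive constant, the target loss is $-\log(1+\gamma\operatorname{sign}Y_b)$, which is nonincreasing in $Y_b$. Adding the example $(y,i,u)$ changes $Y_b$ by $b_iu$. Keeping only the contribution of $\{Y_b=0\}$, we obtain

$$
b_iu\,\tau(y,i,u)\ge\frac{c_1\log(1+\gamma)}{\sqrt n}\ge\frac{c_1\gamma}{2\sqrt n}.
$$

Draw $b$ uniformly at random. Every training run returns one of three fixed distributions. The transcript of the method thus carries at most $(N/10)\log3<0.11N$ nats of information about $b$.

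By the bitwise Fano inequality, estimating $b$ with expected error fraction at most $1/4$ requires at least $N(\log2-h_2(1/4))>0.13N$ nats, where $h_2$ is the binary entropy. For each fixed $(y,u)$, the estimate $\hat b_i=\operatorname{sign}(u\,\hat\tau(y,i,u))$ therefore errs on more than a quarter of the indices in expectation. Each such error gives $|\hat\tau-\tau|\ge c_1\gamma/(2\sqrt n)$ at the corresponding example. Hence

$$
\mathbb E\|\hat\tau-\tau\|^2\ge\frac{c_1^2\gamma^2}{16n}
$$

on average over $b$, and so for some $b$. ∎

## E Proof of Theorem 4

Let $\Phi$ and $f$ be as in Eq. (10), for $\nu$ log-uniform on $[n,6n]$. With $S\sim\mathrm{Poi}(\xi\mu)$, define

$$
G(\mu):=\mathbb E[\Phi(S)/\xi],\qquad r_z(\mu):=\mathbb Ef(S,z).
$$

By Eq. (7), $L_z=-\partial_zG-r_z$.

Both $R(0)-R(1)$ and $\int_0^1\sum_xW_t(x)\Upsilon_t(x)\,dt$ are linear in $L$. If $L$ is replaced by $-\nabla G$, each of them equals

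$$
\frac1{\varepsilon n}\Big[G(\mu_1+\varepsilon nP)-G(\mu_1)-G(\mu_0+\varepsilon nP)+G(\mu_0)\Big].
$$

It remains to bound the contribution of $r$.

Let $\mu=\mu_t+unP$, with total mass $|\mu|\in[n,3n]$ and normalization $\bar\mu=\mu/|\mu|$. The law of $\xi|\mu|$ has density at most $\log6/\log2<3$ with respect to $\nu$. Jensen's inequality and Eq. (14) give

$$
\sum_z\bar\mu(z)\,r_z(\mu)^2\le3\,\mathbb E_{\bar\mu}f^2\le3\omega_*^2 .
$$

Suppose that $W$ is a distribution with $\mu\ge\beta nW$. Then $W\le3\bar\mu/\beta$, and therefore

$$
\Big|\sum_zW(z)\,r_z(\mu)\Big|\le\frac{3\omega_*}{\sqrt\beta}.
$$

For the two terms of the score integral, take $W=W_t$ and $\beta=\alpha$. Together they contribute at most $6\omega_*/(\varepsilon\sqrt\alpha)$.

For $R(0)$ and $R(1)$, take $W=P$ and $\beta=u$. Together they contribute at most

$$
\frac2\varepsilon\int_0^\varepsilon\frac{3\omega_*}{\sqrt u}\,du=\frac{12\,\omega_*}{\sqrt\varepsilon}.
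$$

Since $\varepsilon,\alpha\le1$, the total is at most $18\omega_*/(\varepsilon\sqrt\alpha)$. ∎

## F Limitations

The inequalities hold for every learner, but we have not shown that $\Delta$ is small for any particular language-model pipeline. The quantity $B$ can be large for long sequences. We also give no efficient implementation of Algorithm 1, and whether its gain can be obtained in polynomial time remains open.

Our influences are averages over base sets and seeds, and the validation data are included by retraining on the union. The results therefore complement the single-trajectory statements of Jain et al. (2025) and do not contain them. We treat signed scores only.

For one fixed target, $\|\tau\|$ can be much smaller than $\kappa\sigma/\sqrt n$. A small relative error in Theorem 3 then requires a correspondingly smaller $\omega$ and more runs. Theorem 4 uses expected scores that are refreshed as the selection proceeds. It does not bound the further error from estimating them on one small validation set, or from computing them only once.
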